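# A Cube-Root Law for Window Stability near Optimal Performance in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much stability a controller of a finite Markov decision process (MDP) can gain by giving up $\varepsilon$ of the optimal expected mean payoff. Stability at time scale $L$ is measured by the long-run variance of a weighted average of the last $L$ rewards. For $L=1$ this is the local variance of Brázdil, Chatterjee, Forejt and Kučera.

Suppose that the MDP is strongly connected, that the controller can influence the mean payoff, and that the least asymptotic variance $\kappa^2$ of an optimal pure memoryless strategy is positive. For small $\varepsilon$ and large $L$, we prove that the least variance over all strategies and all nonnegative weights is
$$\Theta(\kappa^2/L)\cdot\exp\!\big(-\Theta\big((\varepsilon^2L/\kappa^2)^{1/3}\big)\big).$$
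The hidden constants do not depend on the MDP. With equal weights, the exponential factor is replaced by $1/(1+\varepsilon^2L/\kappa^2)$. For each small $\varepsilon>0$, one pure strategy attains both bounds at all scales $L\ge\kappa^2/\varepsilon^2$. In contrast, any fixed near-optimal finite-memory strategy achieves only polynomial decay in $L$.

Finally, we divide arbitrary finite MDPs into three regimes, which can be told apart in polynomial time.

## I. Introduction

A Markov decision process models a system in which a controller chooses actions and chance determines their outcomes. Each action carries a reward, and the long-run average reward, or *mean payoff*, measures performance. A controller with the best mean payoff may deliver its rewards erratically. Brázdil, Chatterjee, Forejt and Kučera [5] therefore asked how performance can be traded for stability. They considered three measures. *Global variance* compares the mean payoffs of different runs. *Local variance* compares single rewards with the mean payoff of their run. *Hybrid variance* combines the two.

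These measures concern two extreme time scales, one step and infinity. The motivating application in [5], a video stream, lies between them. A viewer notices neither a single lost packet nor a limit average, but does notice the throughput of the last few seconds. This depends on the order in which rewards arrive, which the three variances ignore whenever limit frequencies exist.

We therefore apply local variance to a moving average of $L$ rewards. Under an optimal memoryless strategy this *window variance* is typically of order $1/L$, as the central limit theorem suggests. We ask how far below that level a controller can go if it gives up $\varepsilon$ of its performance. In the terms of [5], we ask for the shape of the Pareto curve near its optimal end.

**The Results.** In items 1–3 the MDP is strongly connected, its least and greatest mean payoffs differ, and its *noise level* $\kappa$ is positive. Here $\kappa^2$ is the least asymptotic variance of an optimal pure memoryless strategy, and it is computable by linear programming. The loss $\varepsilon$ is small and $L$ is large, with thresholds that depend on the MDP. We write $y=\varepsilon^2L/\kappa^2$.

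1. *(Window variance).* Up to absolute constants, in front and in the exponent, the Pareto curve depends on the MDP only through $\kappa$. It is given in Table I. A loss below $\kappa/\sqrt L$ buys at most a constant factor. Beyond that threshold the gain is a factor $y$ for equal weights and a factor $\exp(\Theta(y^{1/3}))$ for the best nonnegative weights.
2. *(Low-frequency variance).* For fixed $\varepsilon>0$, the least variance that the rewards can have in the frequency band $[-\theta,\theta]$ is $\exp(-\Theta(\varepsilon/(\kappa\sqrt\theta)))$ as $\theta\to0$. This statement involves no choice of weights.
3. *(Memory).* For each $\varepsilon>0$, a single pure strategy attains these bounds for all $L\ge\kappa^2/\varepsilon^2$ and all small $\theta$. Finite memory suffices for any one $L$, but not for all $L$ together.
4. *(General MDPs).* Every finite MDP falls into one of three regimes, decidable in polynomial time. In the first, variance $O(L^{-3})$ is available at no loss. In the second, the cube-root law holds for small $\varepsilon$, with constants depending on the MDP and an additional $O(L^{-3})$ in the upper bound. In the third, the variance is $\Theta(1/L)$ for all small $\varepsilon$.

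| Measure | Least variance at loss $\varepsilon$ | Reference |
|---|---|---|
| Equal weights, length $L$ | $\Theta(\kappa^2/L)\,/\,(1+y)$ | Theorem 1 |
| Best weights, length $L$ | $\Theta(\kappa^2/L)\,\exp(-\Theta(y^{1/3}))$ | Theorem 1 |
| Band $[-\theta,\theta]$, $\theta\to0$ | $\exp(-\Theta(\varepsilon/(\kappa\sqrt\theta)))$ | Theorem 2 |

*Table I. The trade-off under the assumptions of items 1–3.*

The exponent $1/3$ has an informal explanation. With probability about $e^{-m}$, chance overwhelms the controller's reserve $\varepsilon$ for $m\kappa^2/\varepsilon^2$ steps. Cancelling such a disturbance to accuracy $e^{-m}$ takes about $m^2$ times as long as the disturbance lasted. This gives $L\approx m^3\kappa^2/\varepsilon^2$.

A proof has to deal with two difficulties. The lower bound must cover all strategies, including those whose averages do not converge. The upper bound needs linear feedback of unbounded order, although the controller's influence is small and the disturbances are unbounded. We use a family of feedback filters and switch among them according to the size of recent disturbances.

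**Related Work.** Mean–variance trade-offs for long-run rewards are studied in [12], [21], [5], [22], and for accumulated rewards in [17], [19]. These works give structural results, algorithms and complexity bounds for a given instance. The parameter $\kappa^2$ goes back to Mandl [16].

Window objectives were introduced for games in [7] and studied for MDPs in [2]. The limitations of local variance, and sliding windows as a remedy, are discussed in [6]. Closest in motivation are [14] and [15], which optimize long-run penalties on window statistics in MDPs. In [15] the problem is shown to be NP-hard, and strategies are synthesized without optimality guarantees. To our knowledge, the optimal trade-off as a function of $\varepsilon$ and $L$ has not been determined before. Our bound for equal weights is of the familiar heavy-traffic kind (compare [1]). The main results are the other two rows of Table I and the strategy that attains all three.

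Our strategy borrows *noise shaping* from sigma-delta quantization [9]. Feedback weights obtained by Lagrange extrapolation from quadratically spaced lags are due to Güntürk [13], and were optimized in [10]. There the output is fully controlled, the filter is chosen for one bandwidth, and the error is exponentially small in $1/\theta$. Here the output is random, and one strategy serves all bandwidths. Lowering the feedback gain when the state is large is a known device for saturating controllers [18]. Our lower bound combines a change of measure with Chebyshev polynomials, used in the spirit of [3].

## II. Preliminaries

Except in Section V, the letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants in $O_G(\cdot)$ may depend on the MDP.

We identify a sequence $(a_t)_{t\ge0}$ with the series $a(z)=\sum_ta_tz^t$, so products are convolutions. Put
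$$\|a\|_1=\sum_t|a_t|,\qquad \|a\|_{[n]}=\Big(\frac1n\sum_{t<n}a_t^2\Big)^{1/2}.$$
Then $\|ab\|_{[n]}\le\|a\|_1\|b\|_{[n]}$. For a random variable $X$ we write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Markov decision processes.** We use the model of [5]. An MDP $G$ has finite sets $S$ of states and $A$ of actions. An action $a$ is enabled in one state $\mathit{Src}(a)$, and has a rational reward $r(a)$ and a rational distribution $\delta(a)$ of successors. Every state has an enabled action. For $h:S\to\mathbb R$, we write $\delta(a)h$ for the mean of $h$ under $\delta(a)$. Let $R=\max_a|r(a)|$.

An initial state is fixed. Strategies may use randomization and the entire history. We write $S_t,A_t$ for the state and action at time $t\ge0$, and $r_t=r(A_t)$. The mean payoff of a run is
$$\mathit{mp}=\limsup_n\frac1n\sum_{t<n}r_t.$$
As in [5], smaller is better. The least value of $\mathbb E^\sigma[\mathit{mp}]$ is denoted by $\mathit{val}$.

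An end component is a strongly connected sub-MDP that is closed under the outcomes of its actions. Under every strategy, almost every run eventually stays in one maximal end component (MEC) [8]. We write $p^\sigma_D$ for the probability that this MEC is $D$. The MDP is *strongly connected* if it is itself a MEC.

**Window variance.** A *window of length $L$* is a vector $w=(w_0,\dots,w_{L-1})$ of nonnegative weights with sum $1$. Shorter windows are padded with zeros. The window with equal weights is
$$b_L(z)=\frac{1-z^L}{L(1-z)}.$$
Taking $r_t=0$ for $t<0$, define
$$Y^w_t=\sum_iw_ir_{t-i},\qquad \mathit{lv}_w=\limsup_n\frac1n\sum_{t<n}(Y^w_t-\mathit{mp})^2 .$$
Define $\mathit{hv}_w$ in the same way, with $\mathbb E^\sigma[\mathit{mp}]$ in place of $\mathit{mp}$. For $L=1$ these are the local and hybrid variances of [5]. By convexity, $\mathit{lv}_{ww'}\le\mathit{lv}_w$ for any two windows $w,w'$.

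**The noise level.** Let $G$ be strongly connected. A *frequency function* is a distribution $f$ on $A$ such that
$$\sum_af(a)\delta(a)(s)=\sum_{a:\,\mathit{Src}(a)=s}f(a)\quad\text{for all }s\in S.$$
Let $\alpha$ and $\beta$ be the least and greatest values of $\sum_af(a)r(a)$. They are the least and greatest expected mean payoffs, so $\mathit{val}=\alpha$. Every vertex of the polytope of frequency functions is the invariant distribution of a pure memoryless strategy with a single recurrent class [20]. We call such strategies *unichain*.

By linear programming duality, there is $h:S\to\mathbb R$ such that
$$g(a):=r(a)-\alpha+\delta(a)h-h(\mathit{Src}(a))\ge0\quad\text{for all }a.$$
Let $q(a)$ be the variance of $h$ under $\delta(a)$, and let $\xi_t=h(S_{t+1})-\delta(A_t)h$. Given the history up to $A_t$, the variable $\xi_t$ has mean $0$ and variance $q(A_t)$. Moreover,
$$r_t-\alpha=g(A_t)+\xi_t+h(S_t)-h(S_{t+1}).\tag{1}$$
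The *noise level* $\kappa\ge0$ is defined by
$$\kappa^2=\min\Big\{\sum_af(a)q(a)\ :\ f\text{ a frequency function},\ \sum_af(a)g(a)\le0\Big\}.\tag{2}$$

The constraint selects the face of the polytope on which the mean payoff is $\alpha$. Hence the minimum is attained by a unichain strategy $\sigma^-$ with mean payoff $\alpha$. By (1), its *asymptotic variance* $\lim_n\frac1n\mathrm{Var}(\sum_{t<n}r_t)$ is $\kappa^2$, and no optimal pure memoryless strategy has a smaller one. In particular, $\kappa$ does not depend on the choice of $h$. We also fix a unichain strategy $\sigma^+$ with mean payoff $\beta$.

The dual of (2) provides $\Lambda\ge0$ and $h':S\to\mathbb R$ with
$$q(a)+\Lambda g(a)+\delta(a)h'-h'(\mathit{Src}(a))\ge\kappa^2\quad\text{for all }a.\tag{3}$$

**Stationary plays.** A *stationary play* of an MDP consists of a random variable $\mu\in[-R,R]$ and random actions $(A_t)_{t\in\mathbb Z}$, with $S_t=\mathit{Src}(A_t)$, such that:

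- their joint law is invariant under shifting the actions in time;
- $S_{t+1}$ has conditional law $\delta(A_t)$ given the $\sigma$-field $\mathcal F_t$ generated by $\mu$ and $(A_j)_{j\le t}$.

In a stationary play, $r_t$ and $Y^w_t$ are defined from the two-sided sequence.

Given a strategy, choose $T$ uniformly from $\{0,\dots,n-1\}$, independently of the run. Consider the law of $(\mathit{mp},(A_{T+t})_{t\in\mathbb Z})$, with $A_t=A_0$ for $t<0$. These laws live on a compact space. Their weak limit points as $n\to\infty$ are the *stationary limits* of the strategy. The following lemma is proved in Appendix A.

**Lemma 1.** *Every stationary limit of a strategy $\sigma$ is a stationary play. It satisfies $\mathbb E r_0\le\mathbb E^\sigma[\mathit{mp}]$, and $\mathbb E(Y^w_0-\mu)^2\le\mathbb E^\sigma[\mathit{lv}_w]$ for every window $w$. For each MEC $D$, all its actions lie in $D$ with probability $p^\sigma_D$.*

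**The studied problem.** We want to determine
$$V(\varepsilon,L)=\inf\big\{\mathbb E^\sigma[\mathit{lv}_w]\ :\ \mathbb E^\sigma[\mathit{mp}]\le\mathit{val}+\varepsilon,\ w\text{ a window of length }L\big\}.$$
We write $U(\varepsilon,L)$ for the same infimum with $w=b_L$ fixed.

## III. Window variance

We begin with an example in which the variances of [5] do not separate good controllers from poor ones.

**Example 1.** A link has two states, recording whether the last slot delivered a packet. Actions have reward $0$ after a delivery and $1$ otherwise. In each state the controller may *send*, which delivers with probability $1/2$, or *idle*, which delivers nothing. Then $\alpha=1/2$, $\beta=1$ and $\kappa^2=1/4$.

All strategies whose averages converge almost surely to $1/2+\varepsilon$ have global variance $0$ and local and hybrid variance $1/4-\varepsilon^2$. One of them idles independently with probability $2\varepsilon$. Its variance is at least $(1/4-\varepsilon^2)/L$ for every window of length $L$. For small fixed $\varepsilon>0$, the next theorem shows that idling equally often, at well-chosen times, lowers this to $\exp(-\Theta(L^{1/3}))$, and that nothing better is possible. Some restriction on $\varepsilon$ is needed, because idling forever has variance $0$.

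**Theorem 1.** *Let $G$ be strongly connected, with $\alpha<\beta$ and $\kappa>0$. There are $\varepsilon_0,L_0>0$, depending on $G$, such that the following hold for $0\le\varepsilon\le\varepsilon_0$, $L\ge L_0$ and $y=\varepsilon^2L/\kappa^2$.*

1. $\displaystyle c\,\frac{\kappa^2}{L}\,e^{-Cy^{1/3}}\le V(\varepsilon,L)\le C\,\frac{\kappa^2}{L}\,e^{-cy^{1/3}}.$
2. $\displaystyle \frac{c\,\kappa^2}{L(1+y)}\le U(\varepsilon,L)\le\frac{C\,\kappa^2}{L(1+y)}.$
3. *For $\varepsilon>0$ there is one pure strategy $\sigma_\varepsilon$, with $\mathit{mp}=\alpha+\varepsilon$ almost surely, that meets both upper bounds for all $L\ge\kappa^2/\varepsilon^2$.*

*The same statements hold with $\mathit{hv}_w$ in place of $\mathit{lv}_w$.*

The theorem follows from Propositions 1 and 2.

### A. The lower bound

**Proposition 1.** *Let $G$ be strongly connected with $\kappa>0$, and let $\varepsilon>0$ be small enough in terms of $G$. Consider a stationary play with $\mathbb Er_0\le\alpha+\varepsilon$. If $y=\varepsilon^2L/\kappa^2\ge1$, then*
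$$\mathbb E(Y^w_0-\mu)^2\ge\varepsilon^2e^{-Cy^{1/3}}$$
*for every window $w$ of length $L$, and $\mathbb E(Y^{b_L}_0-\mu)^2\ge c\kappa^2/(Ly)$.*

We first show that certain weighted sums of future rewards cannot be predicted from the past. The reason is that $g\ge0$. The controller can offset bad luck only by withholding its deliberate losses, and these average at most $\varepsilon$ per step.

**Lemma 2.** *For a play as in Proposition 1, let $m\ge1$ be an integer and $n=\lceil m\kappa^2/\varepsilon^2\rceil$. Let $(\varphi_t)_{t\ge0}$ be nonnegative, with*
$$\varphi_t\ge1\ \text{ for }t<n,\qquad\sum_t\varphi_t\le54n,\qquad\varphi_0+\sum_t|\varphi_{t+1}-\varphi_t|\le12m.\tag{4}$$
*Put $X=\sum_{t\ge0}\varphi_tr_t$. Then $\|X-X'\|_2\ge\varepsilon n\,e^{-Cm}$ for every bounded $\mathcal F_0$-measurable $X'$.*

*Proof.* Let $T$ be the first $t$ with $\sum_{0\le j<t}q(A_j)\ge\kappa^2n$, capped at $n$. The event $\{t<T\}$ lies in $\mathcal F_t$. Put
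$$\vartheta=168\,\varepsilon/\kappa^2,\qquad Z=\prod_{0\le t<T}(1+\vartheta\xi_t).$$
For small $\varepsilon$ all factors are positive, and $\mathbb E[Z\mid\mathcal F_0]=1$. Let $\mathbb Q$ be the probability measure with density $Z$.

The stopped products of the factors $(1+\vartheta\xi_t)^2/(1+\vartheta^2q(A_t))$ form a martingale of mean $1$. Also $\sum_{t<T}q(A_t)\le\kappa^2n+\max q\le2\kappa^2n$ for small $\varepsilon$. Hence
$$\mathbb EZ^2\le\exp(2\vartheta^2\kappa^2n)\le e^{Cm}.\tag{5}$$
Under $\mathbb Q$, the conditional mean of $\xi_t$ given $\mathcal F_t$ is $\vartheta q(A_t)$ if $t<T$, and $0$ otherwise. The conditional mean of $h'(S_{t+1})$ is $\delta(A_t)h'+O_G(\vartheta)$.

Let $\Sigma=\mathbb E_{\mathbb Q}\sum_{t<T}(q+\Lambda g)(A_t)$. The definition of $T$ gives $\Sigma\ge\kappa^2n\,\mathbb Q(T<n)$. Summing (3) over $t<T$ gives
$$\Sigma\ge\kappa^2n\,\mathbb Q(T=n)-O_G(1+\vartheta n).$$
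Averaging these two bounds, we obtain $\Sigma\ge\kappa^2n/3$ for small $\varepsilon$, uniformly in $m$. We may assume $\vartheta\Lambda\le1$. Since $g$, $q$ and $\varphi$ are nonnegative,
$$\mathbb E_{\mathbb Q}\sum_t\varphi_t\big(g(A_t)+\xi_t\big)\ge\mathbb E_{\mathbb Q}\sum_{t<T}(g+\vartheta q)(A_t)\ge\vartheta\Sigma\ge56\,\varepsilon n.$$

By summation by parts and (4), the $h$-terms of (1) contribute at most $12m\max|h|$ in absolute value to $\sum_t\varphi_t(r_t-\alpha)$. This is at most $\varepsilon n$ for small $\varepsilon$, because $\varepsilon n\ge m\kappa^2/\varepsilon$. Under the original measure, stationarity gives $\mathbb E\sum_t\varphi_t(r_t-\alpha)\le54\,\varepsilon n$. Therefore
$$\mathbb E\big[(Z-1)(X-X')\big]=\mathbb E_{\mathbb Q}X-\mathbb EX\ge\varepsilon n.$$
The Cauchy–Schwarz inequality and (5) finish the proof. ∎

Next we choose $\varphi$ so that $X$ can be recovered from the moving averages, whatever the window is. A short sum of exponentials has this property.

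**Lemma 3.** *For integers $m,n\ge1$ put $\rho=1/(4m^2n)$. There is a polynomial $p(x)=\sum_{j=1}^{2m-1}p_jx^j$ with $\sum_j|p_j|\le64^m$ such that $\varphi_t=p(e^{-\rho t})$ is nonnegative and satisfies (4).*

*Proof.* Define $F$ by
$$F(\cos^2\gamma)=\Big(\frac{\sin m\gamma}{m\sin\gamma}\Big)^2=\Big(\frac1m\sum_{i=0}^{m-1}\cos\big((m-1-2i)\gamma\big)\Big)^2 .$$
Thus $m^2F(x)$ is the square of the Chebyshev polynomial of the second kind of degree $m-1$, evaluated at $\sqrt x$. So $F$ is a polynomial of degree $m-1$, with leading coefficient $4^{m-1}/m^2$ and all roots in $[0,1]$. Its coefficients have absolute sum at most $8^{m-1}$. Put $p(x)=6xF(x)^2$. The coefficient bound follows.

If $t<n$ and $e^{-\rho t}=\cos^2\gamma$ with $\gamma\in[0,\pi/2]$, then $\sin\gamma\le1/(2m)$, so $\gamma\le\pi/(4m)$. Hence $F(e^{-\rho t})\ge1/2$ and $\varphi_t\ge6\cdot\frac34\cdot\frac14>1$.

On $[0,1)$ we have $0\le F(x)\le\min\{1,1/(m^2(1-x))\}$. Also $e^{-s}/(1-e^{-s})^2\le s^{-2}$ for $s>0$. Hence $\varphi_t\le6\min\{1,(4n/t)^2\}$, and $\sum_t\varphi_t\le6(8n+1)\le54n$.

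Finally, $p$ maps $[0,1]$ into $[0,6]$ and has at most $2m-1$ monotone pieces there. This gives the last condition in (4). ∎

*Proof of Proposition 1.* Let $m=\lceil y^{1/3}\rceil$, and take $n,\rho,p,\varphi$ from Lemmas 2 and 3. Put $z_j=e^{-\rho j}$. Since the weights are nonnegative, $w(z_j)\ge z_j^L\ge e^{-2m\rho L}$. Define
$$\psi_t=\sum_{j=1}^{2m-1}\frac{p_j\,z_j^{\,t}}{w(z_j)}\qquad(t\ge0).$$
Then $\sum_iw_i\psi_{t+i}=\varphi_t$ for all $t\ge0$. Consequently
$$\sum_{t\ge0}\psi_t(Y^w_t-\mu)=X-X',$$
where $X'$ is bounded and depends only on $\mu$ and the rewards at negative times. Moreover,
$$\|\psi\|_1\le64^me^{2m\rho L}\cdot\frac2\rho\le8m^2n\,64^me^{y/m^2}\le ne^{Cm}.$$
By stationarity and Lemma 2, $\|\psi\|_1\|Y^w_0-\mu\|_2\ge\varepsilon ne^{-Cm}$. This proves the first claim.

For $b_L$, take $m=1$ and let $\varphi$ be the indicator of $\{0,\dots,n-1\}$. As $y\ge1$, we have $n\le L$. So $L(Y^{b_L}_{n-1}-\mu)$ has the form $X-X'$. Lemma 2 gives $\|Y^{b_L}_0-\mu\|_2\ge c\varepsilon n/L\ge c\kappa^2/(\varepsilon L)$, which is the second claim. ∎

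### B. One strategy for all time scales

We allow any positive upper bound $\tau$ on the noise level, as this is needed in Section V.

**Proposition 2.** *Let $G$ be strongly connected with $\alpha<\beta$, and let $\tau\ge\kappa$ be positive. For every $\varepsilon>0$ that is small enough in terms of $G$ and $\tau$, there is a pure strategy $\sigma_\varepsilon$ with the following properties, almost surely and from every initial state. The averages of the rewards converge to $\alpha+\varepsilon$. For every $L$ with $y=\varepsilon^2L/\tau^2\ge1$,*
$$\mathit{lv}_{b_L}\le\frac{C\tau^2}{Ly}\qquad\text{and}\qquad\mathit{lv}_w\le\frac{C\tau^2}{L}\,e^{-cy^{1/3}},$$
*where $w$ is a window of length $L$ that depends only on $\varepsilon$, $\tau$ and $L$.*

The strategy has two parts. A regulator keeps a counter close to zero. A feedback term perturbs the counter so that the errors in the rewards cancel over time.

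**The regulator.** Put
$$u=\alpha+\varepsilon,\qquad\lambda=\frac{\varepsilon}{8\tau^2},\qquad B=\Big\lceil\frac{128\tau^2}{\varepsilon^2}\Big\rceil,\qquad B'=\Big\lfloor\frac{2\varepsilon B}{\beta-\alpha}\Big\rfloor .$$
For small $\varepsilon$ we have $16\le\lambda\varepsilon B\le17$ and $B'\le B$. The counter is
$$v_t=v_{t-1}+(r_t-u)+d_t,\qquad v_t=0\text{ for }t<0,\tag{6}$$
with feedback $d_t$ defined below. Block $i$ consists of the times $iB\le t<(i+1)B$. In this block the strategy acts as follows.

- If $v_{iB-1}>0$, it follows $\sigma^-$ throughout.
- Otherwise it follows $\sigma^+$ for $B'$ steps and then $\sigma^-$.

Let $W_i$ be the maximum of $\lambda|v_t|$ over block $i$. The next lemma is a drift argument, proved in Appendix B.

**Lemma 4.** *If $|d_t|\le\varepsilon/4$ always, then almost surely $\limsup_n\frac1n\sum_{i<n}e^{W_i/4}\le C$.*

**The filters.** Let $P=KB$, where $K\ge2$ is an absolute integer fixed in Lemma 6. For integers $k\ge1$ and $j\ge0$ put
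$$x_{k,j}=Pj^2(k+j).$$
These numbers grow quadratically in $j$ up to $j=k$ and cubically afterwards. The cubic growth allows one filter to have a zero of infinite order at $z=1$. The next lemma is proved in Appendix C. Its constants do not depend on $P$.

**Lemma 5.** *For each $k\ge1$ there is a series $H_k(z)=1-\sum_{j\ge0}\ell_{k,j}z^{1+x_{k,j}}$ such that:*

1. $|\ell_{k,0}-1|\le7/(Pk)$, *and* $|\ell_{k,j}|\le4/x_{k,j}$ *for* $j\ge1$;
2. $\|H_k/(1-z)\|_1\le Ck$;
3. $\|H_k/(1-z)^m\|_1\le(C_1Pm^2)^m/P$ *for all $m\ge\max\{k,2\}$, where $C_1$ is an absolute positive integer.*

**The feedback.** Filter $H_k$ is suitable for counter values up to $k/\lambda$. We select it using a slowly decreasing record of the counter:
$$M_{-1}=1,\qquad M_t=\max\{1,\ (\lambda v_t)^2,\ M_{t-1}-1/P\}.$$
The *level* $k_t$ is the least $k\in\{1,2,4,\dots\}$ with $k^2\ge M_t$. Thus $\lambda|v_t|\le k_t$. Below, sums over $k$ range over powers of two.

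Let $v^{(k)}_t=v_t$ if $k_t=k$, and $v^{(k)}_t=0$ otherwise. Define
$$d=\sum_k(1-z-H_k)\,v^{(k)}.$$
Each series $1-z-H_k$ has constant term $0$. Hence $d_t$ depends only on earlier counter values, and $\sigma_\varepsilon$ is well defined. Substituting in (6) gives the exact identity
$$(r_t-u)_{t\ge0}=\sum_kH_k\,v^{(k)}.\tag{7}$$

Many levels can contribute to the same $d_t$. The slow decrease of $M_t$ keeps their total bounded.

**Lemma 6.** *If the absolute constant $K$ is large enough, then $|d_t|\le\varepsilon/4$ at all times on every run.*

*Proof.* Only the level $k_{t-1}$ contributes at lag $1$, and by Lemma 5(1) it contributes at most $7/(\lambda P)$.

Fix $j\ge1$. Call a level $k$ *active* if the time $t-1-x_{k,j}$ is nonnegative and has level $k$. Only active levels contribute through their $j$-th coefficient. Each contributes at most
$$\frac4{x_{k,j}}\cdot\frac k\lambda\le\frac4{\lambda Pj^2}.$$

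Let $k$ be the least active level, and let $k'\ge4k$ also be active. At time $t-1-x_{k',j}$ we have $M>k'^2/4$. At the later time $t-1-x_{k,j}$ we have $M\le k^2\le k'^2/16$. Since $M$ falls by at most $1/P$ per step,
$$\tfrac3{16}k'^2\le j^2(k'+j)\le2k'j^3.$$
So $k'\le11j^3$, and there are at most $6+3\log_2j$ active levels. Therefore
$$|d_t|\le\frac1{\lambda P}\Big(7+4\sum_{j\ge1}\frac{6+3\log_2j}{j^2}\Big).$$
The series converges, and $\lambda P\ge16K/\varepsilon$. ∎

Lemma 4 now applies. It implies that high levels are exponentially rare.

**Lemma 7.** *Almost surely, for all windows $w$,*
$$\limsup_n\|Y^w-u\|_{[n]}\le\frac C\lambda\sum_ke^{-ck}\,\|wH_k\|_1.\tag{8}$$

*Proof.* For $n\ge B$, let $\Theta_n\ge1$ be the average of $e^{W_i/4}$ over $i<\lceil n/B\rceil$.

Suppose that $k_t=k\ge2$, so that $M_t>k^2/4\ge1$. Unfolding the recursion for $M$ gives a time $s\le t$ with $(\lambda v_s)^2-(t-s)/P>k^2/4$. If $s$ lies in block $i$, then $W_i>k/2$ and $t-s\le PW_i^2$. Such a block accounts for at most
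$$B(1+KW_i^2)\le CB\,e^{W_i/4}e^{-k/16}$$
values of $t$. Hence at most $Cn\Theta_ne^{-k/16}$ times $t<n$ have level $k$.

Since $\lambda|v^{(k)}_t|\le k$, we obtain
$$\lambda\|v^{(k)}\|_{[n]}\le Ce^{-ck}\sqrt{\Theta_n}.$$
This holds trivially for $k=1$ as well. By (7), the sequence $Y^w-u$ agrees with $\sum_kwH_kv^{(k)}$ except at finitely many initial times. Now apply the triangle inequality, the convolution inequality and Lemma 4. ∎

*Proof of Proposition 2.* By Lemma 5(2), $\|b_LH_k\|_1\le Ck/L$. So (8) gives
$$\limsup_n\|Y^{b_L}-u\|_{[n]}\le\frac C{\lambda L}\le\frac{C\tau^2}{\varepsilon L}.$$
The averages of $r_t$ and of $Y^{b_L}_t$ over $t<n$ differ by $O_G(L/n)$. As $L$ is arbitrary, the averages of $r_t$ converge to $u$. Thus $\mathit{mp}=u$, and squaring the last display gives the bound on $\mathit{lv}_{b_L}$.

Now let $m\ge2$, $N=4C_1Pm^2$ and $w=b_N^m$. This window applies the ordinary moving average $m$ times. For $k\le m$, Lemma 5(3) gives
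$$\|wH_k\|_1\le(2/N)^m\,\|H_k/(1-z)^m\|_1\le2^{-m}/P.$$
For $k>m$, Lemma 5(1) gives
$$\|wH_k\|_1\le\|w(1-z)\|_1+\|1-z-H_k\|_1\le16/P.$$
Substituting in (8) and using $\lambda P\ge1/\varepsilon$, we get
$$\mathit{lv}_{b_N^m}\le C\varepsilon^2e^{-cm}.\tag{9}$$

This window has length at most $mN\le C_2m^3\tau^2/\varepsilon^2$, for an absolute constant $C_2$. If $y\ge8C_2$, choose $m=\lfloor(y/C_2)^{1/3}\rfloor$. Then the length is at most $L$. Since $\varepsilon^2=y\tau^2/L$, the claimed bound follows from (9) after decreasing $c$ to absorb the factor $y$. If $1\le y<8C_2$, the window $b_L$ suffices. ∎

*Proof of Theorem 1.* For $y\ge1$, the lower bounds follow from Lemma 1 and Proposition 1, since $\varepsilon^2\ge\kappa^2/L$. The upper bounds and item 3 follow from Proposition 2 with $\tau=\kappa$.

Let $y<1$. For the lower bounds, increase $\varepsilon$ to $\kappa/\sqrt L$, which is at most $\varepsilon_0$ when $L_0$ is large. For the upper bounds use $\sigma^-$. Its asymptotic variance is $\kappa^2$, so the ergodic theorem gives $\mathit{lv}_{b_L}\le2\kappa^2/L$ for large $L$.

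These strategies have almost surely constant mean payoff, so $\mathit{hv}_w=\mathit{lv}_w$ for them. For the hybrid lower bounds, form the stationary limit with the constant $\mathbb E^\sigma[\mathit{mp}]$ in place of $\mathit{mp}$. The proof of Lemma 1 is unchanged. ∎

Inverting item 1 gives the price of a prescribed gain in stability.

**Corollary 1.** *Under the assumptions of Theorem 1, let $F$ exceed a suitable absolute constant, and let $L$ be large enough in terms of $G$ and $F$. The infimum of the losses $\varepsilon$ with $V(\varepsilon,L)\le\kappa^2/(FL)$ is $\Theta\big(\kappa(\log F)^{3/2}/\sqrt L\big)$.*

## IV. Low-frequency variance and memory

The law can also be stated without windows. For a stationary play, let $\nu$ be the spectral measure of $r_t-\mu$ on $(-\pi,\pi]$, defined by
$$\mathbb E[(r_0-\mu)(r_t-\mu)]=\int e^{\mathrm it\omega}\,d\nu(\omega).$$
Its total mass is at most $4R^2$, and
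$$\mathbb E(Y^w_0-\mu)^2=\int|w(e^{\mathrm i\omega})|^2\,d\nu(\omega).\tag{10}$$
For the stationary limit of a finite-memory strategy, the total mass is the expected local variance of [5]. The number $\nu([-\theta,\theta])$ is the part due to fluctuations with period at least $2\pi/\theta$.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $0<\varepsilon\le\varepsilon_0$. Let $\theta>0$ be small enough in terms of $G$ and $\varepsilon$, and put $\eta=\varepsilon/(\kappa\sqrt\theta)$.*

1. *Every stationary limit of a strategy with $\mathbb E^\sigma[\mathit{mp}]\le\alpha+\varepsilon$ has $\nu([-\theta,\theta])\ge e^{-C\eta}$.*
2. *Every stationary limit of $\sigma_\varepsilon$ has $\nu([-\theta,\theta])\le e^{-c\eta}$.*

*Proof.* For item 1, take $N=\lceil2\pi/\theta\rceil$, $w=b_N^m$ and $L=mN\le7m/\theta$. For $\theta<|\omega|\le\pi$ we have $|b_N(e^{\mathrm i\omega})|\le\pi/(N|\omega|)\le1/2$. By (10) and Proposition 1,
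$$\nu([-\theta,\theta])\ge\varepsilon^2\exp\!\big(-C(7m\eta^2)^{1/3}\big)-4R^2\,4^{-m}.$$
Let $m=\lceil C_3\eta\rceil$, with the absolute constant $C_3$ so large that $C(7m\eta^2)^{1/3}\le m/2$. For small $\theta$ the right-hand side is at least $e^{-m}$.

For item 2, take the window $b_N^m$ of (9) with $m=\lfloor c_3\eta\rfloor$. Then $N\theta\le Cc_3^2$. For small $c_3$, we have $|b_N(e^{\mathrm i\omega})|\ge\cos(N\theta/2)>0$ on $[-\theta,\theta]$. Choose the absolute constant $c_3$ so small that $\cos^2(N\theta/2)\ge e^{-c/2}$, with $c$ as in (9). Lemma 1, (9) and (10) give $\nu([-\theta,\theta])\le C\varepsilon^2e^{-cm/2}$, which implies the claim for small $\theta$. ∎

For the variances of [5], two or three memory elements suffice. Stability at all time scales behaves differently.

**Theorem 3.** *Make the assumptions of Theorem 1.*

1. *For each fixed pair $(\varepsilon,L)$ in its range, each of its upper bounds is met by a pure finite-memory strategy, after adjusting the absolute constants.*
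2. *Let $\sigma$ be a finite-memory strategy, possibly with stochastic updates, with $\mathbb E^\sigma[\mathit{mp}]\le\alpha+\varepsilon_0$. There are $a_\sigma,c_\sigma>0$ such that $\mathbb E^\sigma[\mathit{lv}_w]\ge c_\sigma L^{-a_\sigma}$ for all $L$ and all windows $w$ of length $L$.*

*Proof.* For item 1, use $\sigma^-$ if $y<4$. Otherwise put $u=\alpha+\varepsilon/2$ and restart $\sigma_{\varepsilon/2}$ every $T$ steps. Proposition 2 holds from every state, and the rewards are bounded. So for large $T$, the expected average of $r_t$ over one period is at most $\alpha+\varepsilon$. Likewise, the expected average of $(Y^w_t-u)^2$ is at most twice the bound of Proposition 2, since a restart affects at most $L$ terms per period.

The restarted strategy has finite memory. Its long-run averages therefore exist almost surely and commute with expectation. Finally, $\mathit{lv}_w$ is at most the long-run average of $(Y^w_t-u)^2$.

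For item 2, the stationary limit of $\sigma$ is a function of a stationary finite Markov chain, and $\mu$ is the mean payoff of its recurrent class. The covariance sequence of $r_t-\mu$ is the sum of a periodic sequence and an exponentially decaying one. So $\nu$ consists of finitely many atoms and a real-analytic density. By the ergodic theorem there is no atom at $0$.

Theorem 2 shows that every neighbourhood of $0$ has positive mass. Hence the density is not identically zero, and it vanishes at $0$ to at most finite order. Thus $\nu([-1/L,1/L])\ge4c_\sigma L^{-a_\sigma}$ for suitable constants. On this band $|w(e^{\mathrm i\omega})|\ge\cos1>1/2$. Apply (10) and Lemma 1. ∎

## V. General MDPs

Now let $G$ be any finite MDP. In this section, constants may depend on $G$ and its initial state. Each MEC $D$ is a strongly connected MDP with parameters $\alpha_D,\beta_D,\kappa_D$. Call $D$ *noisy* if $\kappa_D>0$, and *rigid* if $\alpha_D=\beta_D$.

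We use the following known facts ([11], [4]; see also [5, Section III]).

- The vectors $(p^\sigma_D)_D$ form a polytope $\mathcal P$, the projection of a linear system computable in polynomial time.
- For each $p\in\mathcal P$, some strategy almost surely commits to a MEC after finitely many steps, choosing $D$ with probability $p_D$. It may then follow any strategy of $D$.
- We have $\mathit{val}=\min_{p\in\mathcal P}\sum_Dp_D\alpha_D$.

Call $p$ *optimal* if it attains this minimum.

**Theorem 4.** *For every finite MDP and initial state there are $c,C,\varepsilon_0>0$ such that the following hold for $0\le\varepsilon\le\varepsilon_0$ and $L\ge1$.*

1. *If some optimal $p$ vanishes on all noisy MECs, then $V(\varepsilon,L)\le CL^{-3}$.*
2. *If case 1 fails, but some optimal $p$ vanishes on all MECs that are both noisy and rigid, then*
$$\frac cL\,e^{-C(\varepsilon^2L)^{1/3}}\le V(\varepsilon,L)\le\frac CL\,e^{-c(\varepsilon^2L)^{1/3}}+\frac C{L^3}.$$
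*The last term can be omitted if, for some optimal $p$, every rigid MEC in its support has constant reward.*
3. *Otherwise, $c/L\le V(\varepsilon,L)\le C/L$.*

*Which case applies is decidable in polynomial time.*

*Proof.* The parameters of the MECs are values of linear programs, and the case distinctions are linear feasibility problems over $\mathcal P$. This gives the last claim. Since $V$ is bounded and nonincreasing in $L$, it suffices to prove the estimates for large $L$.

*Lower bounds.* Let $\mathbb E^\sigma[\mathit{mp}]\le\mathit{val}+\varepsilon$, put $p=p^\sigma$, and take a stationary limit of $\sigma$. The event that its actions lie in $D$ is shift-invariant and belongs to every $\mathcal F_t$, up to null sets. When $p_D>0$, conditioning on this event therefore gives a stationary play of $D$. The law of $A_0$ in that play is a frequency function. So its expected reward is $\alpha_D+e_D$, where $e_D\ge0$, and $e_D=0$ if $D$ is rigid. By Lemma 1,
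$$\sum_Dp_D\alpha_D\le\mathit{val}+\varepsilon\qquad\text{and}\qquad\sum_Dp_De_D\le\varepsilon.$$

In case 2, every optimal vector is positive on some noisy MEC. By compactness of $\mathcal P$, for small $\varepsilon_0$ there is a noisy $D$ with $p_D\ge c$, and then $e_D\le\varepsilon/c$. Apply Proposition 1 in $D$ with loss $\max\{\varepsilon/c,\kappa_D/\sqrt L\}$, and multiply the result by $p_D$. In case 3 we can take $D$ to be rigid as well, and use the loss $\kappa_D/\sqrt L$.

*Upper bounds.* Choose an optimal $p$ as in the relevant case. In each MEC $D$ of its support, we choose a strategy with mean payoff at most $\alpha_D+\varepsilon$ and a window of length $L'=\lfloor L/|S|\rfloor$. The following choices are available.

- In any MEC, $\sigma^-$ with $b_{L'}$ has variance at most $C/L$. The variance is $0$ if the reward is constant.
- In a MEC that is not rigid, variance at most $CL^{-1}e^{-c(\varepsilon^2L)^{1/3}}$ is achievable. Use Proposition 2 with $\tau=1+\kappa_D$ if $\varepsilon^2L'\ge\tau^2$, and the previous choice otherwise.
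- In a MEC that is not noisy, use $\sigma^-$ and $w=b_N^2$ with $N=\lfloor L'/2\rfloor$. On the recurrent class $g=q=0$, so (1) gives $Y^w_t-\alpha_D=(\bar h_{t-N+1}-\bar h_{t+1})/N$, where $\bar h_t=\frac1N\sum_{i<N}h(S_{t-i})$. The stationary variance of $\bar h_t$ is at most $C/N$. Hence $\mathit{lv}_w\le CL^{-3}$.

Combine the chosen strategies according to $p$, and take the product of the chosen windows. Its length is at most $L$, and multiplying windows does not increase $\mathit{lv}$. The expected mean payoff is at most $\mathit{val}+\varepsilon$. All the upper bounds follow. ∎

## VI. Conclusion

Consider a strongly connected MDP with $\alpha<\beta$ and $\kappa>0$. Near optimal performance, and for long windows, the trade-off between performance and stability is governed by the single quantity $\varepsilon^2L/\kappa^2$. The best gain is exponential in its cube root, and one strategy achieves it at all time scales beyond $\kappa^2/\varepsilon^2$.

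Several questions remain. The constants in our upper and lower exponents are far apart. We do not know whether $LV(\varepsilon,L)/\kappa^2$ converges to a function of $y$ alone as $L\to\infty$ with $y$ fixed. We have also not determined the exact rates in case 1 of Theorem 4, or the least memory needed at a single time scale.

## Appendix

### A. Proof of Lemma 1

The $n$-th law and its shift differ by $O(1/n)$ in total variation, so every limit point is shift-invariant.

Let $f$ be continuous on $[-R,R]$. Let $\Phi_t$ be a fixed function of $A_{t-j},\dots,A_t$, for some fixed $j$. For a state $s$, consider
$$\mathbb E^\sigma\big[f(\mathit{mp})\,\Phi_t\,\big(\mathbf 1[S_{t+1}=s]-\delta(A_t)(s)\big)\big].$$
This would be $0$ if $f(\mathit{mp})$ were replaced by $\mathbb E^\sigma[f(\mathit{mp})\mid A_0,\dots,A_t]$. By martingale convergence, the error of that replacement tends to $0$ in $L^1$. So the expression tends to $0$ as $t\to\infty$, and its counterpart in any stationary limit is $0$. Such test functions determine conditional expectations given $\mathcal F_0$. Hence the limit is a stationary play.

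The functions $r_0$ and $(Y^w_0-\mu)^2$ are bounded and continuous. Up to $o(1)$, their integrals under the $n$-th law are the expected averages of $r_t$ and $(Y^w_t-\mathit{mp})^2$ over $t<n$. The two inequalities follow from the reverse Fatou lemma.

Almost every run eventually stays in a MEC. So for fixed $j$, the probability that $A_{T-j},\dots,A_{T+j}$ all lie in $D$ tends to $p^\sigma_D$. This event is both open and closed, so it has probability $p^\sigma_D$ in the limit. Letting $j\to\infty$ proves the last claim. ∎

### B. Proof of Lemma 4

*An estimate for one chain.* Consider a unichain strategy with mean payoff $\gamma$ and asymptotic variance $s^2\le\tau^2$. Solving two Poisson equations gives functions $h_1,h_2$ on $S$ such that, conditionally on $S_t$:

- $\xi=r_t-\gamma+h_1(S_{t+1})-h_1(S_t)$ has mean $0$;
- $\xi^2+h_2(S_{t+1})-h_2(S_t)$ has mean $s^2$.

Put $f=\exp(\pm\lambda h_1+\lambda^2h_2/2)$. For small $\lambda$, Taylor expansion gives
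$$\mathbb E\Big[e^{\pm\lambda(r_t-\gamma)}\frac{f(S_{t+1})}{f(S_t)}\ \Big|\ S_t\Big]=1+\frac{\lambda^2s^2}2+O_G(\lambda^3)\le e^{\lambda^2\tau^2},$$
and $\max f\le2\min f$. With $Z_j=\sum_{t<j}(r_t-\gamma)$, the process $f(S_j)\exp(\pm\lambda Z_j-\lambda^2\tau^2j)$ is therefore a nonnegative supermartingale. From every initial state,
$$\mathbb Ee^{\pm\lambda Z_n}\le2e^{\lambda^2\tau^2n},\qquad\mathbb P\Big(\max_{j\le n}\lambda|Z_j|\ge x\Big)\le4e^{\lambda^2\tau^2n-x}.\tag{11}$$
This applies to $\sigma^-$. It applies to $\sigma^+$ with some $\tau_+>0$ in place of $\tau$. For small $\varepsilon$ we have $\tau_+^2B'\le\tau^2B$.

*One block.* Let $\mathbb E_i$ denote expectation given the history at the start of block $i$, and let $a_i=\lambda v_{iB-1}$. Write the change of $v$ since that moment as $\Delta+Z$. Here $Z$ sums $r_t-\alpha$ over the steps of $\sigma^-$ and $r_t-\beta$ over the steps of $\sigma^+$, and $\Delta$ is the rest.

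Throughout the block, $|\Delta|\le3\varepsilon B$. At its end, $\Delta\le-\varepsilon B/2$ if $a_i>0$. If $a_i\le0$, then at its end
$$\Delta\ge\varepsilon B-(\beta-\alpha)-\varepsilon B/4\ge\varepsilon B/2$$
for small $\varepsilon$. Applying (11) to the two phases in turn gives, at the end of the block,
$$\mathbb E_ie^{\pm\lambda Z}\le4e^{2\lambda^2\tau^2B}=4e^{\lambda\varepsilon B/4}.$$

If $a_i>0$, it follows that $\mathbb E_ie^{a_{i+1}}\le4e^{-4}e^{a_i}\le\frac12e^{a_i}$ and $\mathbb E_ie^{-a_{i+1}}\le C$. The case $a_i\le0$ is symmetric. So in all cases
$$\mathbb E_ie^{\pm a_{i+1}}\le\tfrac12e^{\pm a_i}+C.$$
Also $W_i\le|a_i|+51+\lambda\max|Z|$. The maximal inequality in (11), applied to each phase, gives
$$\mathbb E_ie^{W_i/2}\le Ce^{|a_i|/2}\le\tfrac14e^{|a_i|}+C.$$

*Long-run averages.* Put $X_0=2$ and $X_{i+1}=e^{a_{i+1}}+e^{-a_{i+1}}+e^{W_i/2}$. We have shown that $\mathbb E_iX_{i+1}\le\frac34X_i+C$. Hence $\sup_i\mathbb EX_i\le C$, and by Jensen's inequality
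$$\mathbb E_i\sqrt{X_{i+1}}\le\sqrt{3/4}\,\sqrt{X_i}+C.$$
The martingale differences $\sqrt{X_{i+1}}-\mathbb E_i\sqrt{X_{i+1}}$ have uniformly bounded second moments. Their averages therefore tend to $0$ almost surely. Summing the last display gives $\limsup_n\frac1n\sum_{i\le n}\sqrt{X_i}\le C$ almost surely. Since $e^{W_i/4}\le\sqrt{X_{i+1}}$, the lemma follows. ∎

### C. Proof of Lemma 5

Fix $k$ and drop it from the subscripts. The Lagrange weights for extrapolating to $0$ from the nodes $1+x_0,\dots,1+x_J$ are
$$\ell^{(J)}_j=\prod_{0\le i\le J,\ i\ne j}\frac{1+x_i}{x_i-x_j}.$$
They satisfy $\sum_{j\le J}\ell^{(J)}_jp(1+x_j)=p(0)$ for every polynomial $p$ of degree at most $J$.

*The weights.* Let $1\le j\le J$. We have $x_0=0$ and $x_i\ge4i^2$, so $\prod_{i\ge1}(1+1/x_i)\le2$. Hence
$$|\ell^{(J)}_j|\le\frac2{x_j}\prod_{1\le i\le J,\ i\ne j}\Big|1-\frac{x_j}{x_i}\Big|^{-1},\qquad\text{where }\ \frac{x_j}{x_i}=\frac{j^2}{i^2}\cdot\frac{k+j}{k+i}.$$
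For $i>j$ we have $1-x_j/x_i\ge1-j^2/i^2$. For $i<j$ we have $x_j/x_i-1\ge\frac{k+j}{k+i}(j^2/i^2-1)$. Furthermore,
$$\prod_{1\le i\le J,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2,\qquad\prod_{i=1}^{j-1}\frac{k+i}{k+j}\le\exp\!\Big(-\frac{j(j-1)}{2(k+j)}\Big).$$
Together these give
$$|\ell^{(J)}_j|\le\frac4{x_j}\exp\!\Big(-\frac{j(j-1)}{2(k+j)}\Big).\tag{12}$$
For $j\ge k$, the exponential factor is at most $e^{-(j-1)/4}$.

Since $\sum_{i\ge1}1/x_i$ converges, the limits $\ell_j=\lim_J\ell^{(J)}_j$ exist for all $j\ge0$. For $j\ge1$ they obey (12). By dominated convergence,
$$\sum_{j\ge0}\ell_j\,p(1+x_j)=p(0)\quad\text{for every polynomial }p.\tag{13}$$
Taking $p=1$ gives $|\ell_0-1|\le\sum_{j\ge1}4/(Pkj^2)\le7/(Pk)$. This proves item 1.

*Division by $(1-z)^m$.* For integers $a\ge0$ and $m\ge1$,
$$z^a=\sum_{i<m}\binom ai(z-1)^i+(z-1)^m\sum_{t=0}^{a-m}\binom{a-1-t}{m-1}z^t.$$
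The last polynomial has nonnegative coefficients with sum $\binom am$. Substitute this expansion in $H_k$. By (13), applied to the polynomials $p(x)=\binom xi$, all terms of order less than $m$ cancel. Therefore
$$\|H_k/(1-z)^m\|_1\le\sum_{j\ge0}|\ell_j|\binom{1+x_j}m.\tag{14}$$

For $m=1$, (12) bounds this sum by $|\ell_0|+8k+8\sum_{j>k}e^{-(j-1)/4}\le Ck$. This proves item 2.

Now let $m\ge\max\{k,2\}$. The term $j=0$ in (14) vanishes. For $j\ge1$ we have $1+x_j\le4P\max\{j,m\}^3$. Using (12) and $\sup_{s>0}s^{3m}e^{-s/4}=(12m/e)^{3m}$, we obtain
$$|\ell_j|\,(1+x_j)^m\le\frac C{Pj^2}\,(CPm^3)^m.$$
Sum over $j$ and divide by $m!\ge(m/e)^m$. Then (14) is at most $(C_1Pm^2)^m/P$ for an absolute integer $C_1$. This proves item 3. ∎
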